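# Minimax Regret of Decision-Aware Proximal Bridge Learning When the Model Holds Only at the Optimal Dose

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing a continuous dose calls for a model that is accurate near the best dose. Under hidden confounding, decision-aware proximal learners pursue this by repeatedly reweighting a bridge loss around their current policy. It has been open whether this is consistent when the model is wrong elsewhere, and whether it can improve on decision-blind fitting. We answer both questions. Suppose that the model error at distance $t$ from the optimal dose is at most $b(t)$, and that ill-posedness is described by a modulus $\Omega$. We prove matching upper and lower bounds on the minimax regret in terms of the largest fixed point of a scalar map built from $b$ and $\Omega$. Under uniform stability, lagged reweighting with a shrinking bandwidth attains this regret in $O(\log n)$ fits, without knowing $b$, $\Omega$ or the treatment density. For $b(t)=Lt^\beta$ and $\Omega(\varepsilon)=\chi\varepsilon^\theta$ there is a sharp threshold. If $\theta(\beta-1)\ge1$, regret vanishes at a polynomial rate for small fixed $L$. Otherwise no learner is uniformly consistent, however small $L>0$ is. Finally, on a smooth family with $d$ covariates, reweighting attains regret $\tilde O(n^{-4/7})$, while every decision-blind linear solver with single-peaked fits has worst-case regret of order at least $n^{-4/(7+d)}$.

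## 1 Introduction

A dosing rule uses only a thin part of the causal response surface, namely the part near each individual's best dose. A simple model may describe that part well and be badly wrong elsewhere. Fitting it to all the data then lets irrelevant doses distort the recommendation.

Hidden confounding makes this more serious. Proximal inference recovers the response surface by solving a bridge equation in proxy variables [2]. The equation is ill-posed, so it can amplify model error as well as noise.

Garriga et al. [1] propose to fit a bridge, compute its policy, upweight nearby doses, and refit. Their experiments show lower regret, and they point to misspecification as one reason. Their regret bound, however, contains a Lipschitz remainder that the bridge loss does not control. They also note that their finite-round analysis yields neither a rate nor an advantage over unweighted fitting.

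We study a bridge model that is correct along the optimal policy and deteriorates away from it. Reweighting then creates a feedback loop. A better policy allows a narrower window, a narrower window contains less model error, and less model error gives a better policy. Ill-posedness weakens the last step, so the loop may stall. We show that, up to constants, it stalls only where every learner must.

We make three contributions. **(1)** We characterize the minimax regret for general error profiles and moduli, which reveals a sharp threshold for learnability (Theorems 1 and 2, Corollary 1). **(2)** We prove that the iteration of [1], with a shrinking bandwidth and a data-driven choice of the final round, attains this regret adaptively (Theorem 1(a)). **(3)** We prove a polynomial separation from decision-blind linear solvers, whatever kernels, penalties and weights they use (Theorem 3).

## 2 Related Work

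**Decision-oriented learning.** Weighting around an estimated optimal dose goes back to Zou et al. [3], and [1] carries it to bridge equations. The closest model of misspecification is that of Liu, Yin and Wang [4]. They show that unconfounded linear bandits tolerate errors proportional to the suboptimality gap, which corresponds to $\beta=2$ here. Kernel localization around a current iterate is classical for locating the extremum of a regression function [5]. Structure-adaptive estimation [6] uses iteratively narrowed windows to avoid the curse of dimensionality in single-index regression. Kim and Wang [7] give minimax results for an unconfounded population dose-response curve and bound the regret of its maximizer.

**Bridge learning.** Kernel and adversarial bridge estimators are studied in [8–10], proximal dose-response inference in [11], and upper and lower $L_2$ rates with observed covariates in [12]. These analyses need a bridge that can be approximated over the whole treatment space. Moduli of ill-posedness are standard [13]. Lin and Syrgkanis [14] allow misspecification with instruments, but their goal is first-order improvement on the current policy.

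**Techniques.** Our loss is the adversarial criterion of [9], and our choice of round follows Lepski [15]. The general lower bound uses a rough assignment mechanism in the manner of Robins and Ritov [16]. The bound for linear solvers uses orthogonal ridge functions, as in Barron [17].

**Research gap.** To our knowledge, no earlier result determines the regret attainable when a bridge model holds only at the optimal dose, or proves that decision-aware bridge weighting improves a rate.

## 3 Background and Problem Setting

### 3.1 Proximal inference

We observe $n\ge2$ independent copies of $(Y,A,Z,W,X)$, with dose $A\in[-1,1]$, proxies $Z,W$ and covariates $X$. The confounder $U$ is hidden. Write $V=(A,Z,X)$ and
$$
Th=\mathbb E\{h(A,W,X)\mid V\},\qquad R_h=\mathbb E(Y\mid V)-Th,\qquad m_h(a,x)=\mathbb E\{h(a,W,x)\mid X=x\}.
$$
A *proximal model* satisfies $Y=Y(A)$, $Y(a)\perp(A,Z)\mid U,X$ and $W\perp(A,Z)\mid U,X$, together with positivity and completeness [1, Assumptions 1–4]. It also has a bridge $h_0$ with $R_{h_0}=0$. Then $m_0(a,x):=\mathbb E\{Y(a)\mid X=x\}$ equals $m_{h_0}(a,x)$ [2].

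### 3.2 Policies and regret

Let $a^\star(x)$ maximize $m_0(\cdot,x)$, and put
$$
\mathrm{Reg}(\pi)=\mathbb E\{m_0(a^\star(X),X)-m_0(\pi(X),X)\}.
$$
The learner has a bridge class $\mathcal H$, a class $\mathcal F$ of test functions of $V$, and a policy $\pi_h$ for each $h\in\mathcal H$. Ordinarily $\pi_h(x)$ maximizes $m_h(\cdot,x)$. This step involves only the law of $W$ given $X$, and we treat the map $h\mapsto\pi_h$ as given.

**Assumption 1 (Regularity).** For some $C_0\ge1$ and $D\ge\max\{64,\log n\}$:

1. $p(a\mid x)\le C_0$, $\ \mathbb E\{\exp(|Y|/C_0)\mid V\}\le2$, and $m_0(a^\star(x),x)-m_0(a,x)\le C_0(a-a^\star(x))^2$.
2. Functions in $\mathcal H$ and $\mathcal F$ are bounded by $C_0$, and $T(h-h')\in\mathcal F$ for all $h,h'\in\mathcal H$.
3. Each of $\mathcal H$, $\mathcal F$ and $\{\pi_h\}$ contains a sup-norm $n^{-3}$-net with at most $\exp(D)$ elements.

Set $\delta=\sqrt{D/n}$. Unless stated otherwise, $c,C>0$ depend only on $C_0$ and may change between occurrences.

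### 3.3 When is a bridge model right where it matters?

**Assumption 2 (Local specification).** Some $h^\dagger\in\mathcal H$ satisfies
$$
\mathbb E\big\{|R_{h^\dagger}|-b(|A-a^\star(X)|)\big\}_+^2\le\delta^2 .
$$
Here $b:[0,\infty)\to[0,\infty)$ is convex, with $b(0)=0$, $b(1)\le C_0$ and $b(2t)\le C_0b(t)$.

Correct specification is covered by $b=0$. If $h_0$ is $\beta$-Hölder in the dose and its Taylor polynomial at $a^\star(x)$ lies in $\mathcal H$, we may take $b(t)=Lt^\beta$. The remainder may depend arbitrarily on $(w,x)$.

We measure ill-posedness on windows around the optimal dose. Define
$$
\|f\|_{t,x}^2=t^{-1}\,\mathbb E\big[f(V)^2\,\mathbf 1\{|A-a^\star(x)|\le t\}\mid X=x\big],\qquad \|f\|_t^2=\mathbb E\|f\|_{t,X}^2 .
$$

**Assumption 3 (Stability).** The function $\Omega:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with $\Omega(\varepsilon)\ge\varepsilon$ on $[0,1]$. One of the following holds for all $h\in\mathcal H$ and $t\in(0,1]$.

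- *Uniform stability:* $\|\pi_h-a^\star\|_\infty\le\Omega\big(\|T(h-h^\dagger)\|_t/t\big)$.
- *Pointwise stability:* $\pi_{h^\dagger}=a^\star$, and $|\pi_h(x)-a^\star(x)|\le\Omega\big(\|T(h-h^\dagger)\|_{t,x}/t\big)$ for all $x$.

In the uniform version, a sup-norm error in computing $\pi_h$ simply adds a constant to $\Omega$. The division by $t$ reflects that a maximizer is determined by a slope. The next result links Assumption 3 to familiar conditions.

**Proposition 1 (Sufficient conditions for stability).** Suppose that each $h\in\mathcal H$ is a polynomial of degree at most $p$ in $a$, that $\partial_a^2m_h\le-1$, that $\pi_h$ maximizes $m_h$, and that $\pi_{h^\dagger}=a^\star$. Fix $\bar t\in(0,1]$ and seminorms $N_x$ on the span of the sections $h(a,\cdot,x)$. Whenever $|a-a^\star(x)|\le\bar t$, suppose that $p(a\mid x)\ge1/C_0$ and, for all $g$ in that span,
$$
\mathbb E\big[\{\mathbb E(g(W)\mid V)\}^2\mid A=a,X=x\big]\ge N_x(g)^2 .
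$$
Then the slope $g_{h,x}=\partial_a(h-h^\dagger)(a^\star(x),\cdot,x)$ satisfies, for $t\in(0,1]$,
$$
|\pi_h(x)-a^\star(x)|\le\big|\mathbb E\{g_{h,x}(W)\mid X=x\}\big|,\qquad N_x(g_{h,x})\le C\|T(h-h^\dagger)\|_{t,x}/t,
$$
where $C$ also depends on $p$ and $\bar t$.

For example, if treatment bridges with conditional $L_2$ norm at most $\chi$ exist near $a^\star$, take $N_x(g)=|\mathbb E\{g(W)\mid X=x\}|/\chi$. Pointwise stability then holds with $\Omega(\varepsilon)=C\chi\varepsilon$. Suppose instead that $N_x$ is the Sobolev norm of order $-\zeta$ on a torus, the slopes are bounded in the Sobolev norm of order $\alpha$, and $p(w\mid x)$ is bounded. Interpolation then gives $\Omega(\varepsilon)=C\varepsilon^{\alpha/(\alpha+\zeta)}$.

## 4 Minimax Regret of Policy-Targeted Learning

This section asks how far reweighting can reduce regret, and whether any other method can do better. All proofs are in Appendix A.

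### 4.1 A critical radius

On a window of radius $t$, model error perturbs the observed slope by about $b(t)/t$, and noise perturbs it by about $\delta t^{-3/2}$. Define
$$
\tau_n=\max\{t\in[0,1]:t\,b(t)^2\le\delta^2\},\qquad \varepsilon_n=\delta\tau_n^{-3/2},\qquad B(r)=\max\{b(r)/r,\ \varepsilon_n\}.
$$
A policy with error $r$ needs a window of radius at least $r$, and refitting gives error of order $\Omega(B(r))$. This leads to the critical radius
$$
r_n(\kappa)=\sup\{r\in(0,1]:\ r\le\kappa\,\Omega(B(r))\}. \tag{1}
$$

**Theorem 1 (Upper bounds).** Under Assumptions 1 and 2,
$$
\mathbb E\,\mathrm{Reg}(\hat\pi)\le C\,r_n(C)^2
$$
in each of the following cases.

**(a)** Uniform stability holds, and $\hat\pi$ comes from the lagged reweighting scheme of Section 5. This scheme uses neither $b$ nor $\Omega$.

**(b)** Pointwise stability holds, and $\hat\pi$ comes from the tolerance estimator of Section 5. This estimator uses $b$ but not $\Omega$.

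### 4.2 A matching lower bound

**Theorem 2 (Lower bound).** Let $C_0\ge2000$, and fix any $n,D,b,\Omega$ as above. There are classes $\mathcal H,\mathcal F$ and a family $\mathcal P$ of proximal models, with binary $U,Z,W$, such that
$$
\inf_{\hat\pi}\ \sup_{P\in\mathcal P}\ \mathbb E_P\,\mathrm{Reg}(\hat\pi)\ge c\,r_n(c)^2 .
$$
Every model in $\mathcal P$ satisfies Assumptions 1 and 2 and both versions of Assumption 3. The operator $T$, the density $p(a\mid x)$ and the law of $W$ given $X$ are common to the family, so the learner may know them.

Fix either version of stability. Let $\mathfrak M_n$ be the minimax regret under Assumptions 1–3, maximized over classes with the given $(C_0,D,b,\Omega)$. For $C_0\ge2000$, the two theorems give
$$
c\,r_n(c)^2\le\mathfrak M_n\le C\,r_n(C)^2 .
$$

**Corollary 1 (Sharp threshold).** Let $b(t)=Lt^\beta$ and $\Omega(\varepsilon)=\chi\varepsilon^\theta$, with $\beta>1$, $\chi\ge1$, $\theta\in(0,1]$ and $\delta\le L\le1$. Let $C_0\ge\max\{2000,2^\beta\}$, and put
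$$
\mathcal E_n=\chi^2L^{6\theta/(2\beta+1)}(D/n)^{2\theta(\beta-1)/(2\beta+1)} .
$$
With constants depending only on $C_0,\beta,\theta$:

1. If $\theta(\beta-1)\ge1$ and $\chi L^\theta\le c$, then $\mathfrak M_n\asymp\min\{1,\mathcal E_n\}$.
2. If $\theta(\beta-1)<1$, then $\mathfrak M_n\asymp\min\big\{1,\ \mathcal E_n+(\chi L^\theta)^{2/\{1-\theta(\beta-1)\}}\big\}$.
3. If $\chi L^\theta\ge C$, then $\mathfrak M_n\asymp1$.

**Remark 1.** In case 1 the model stays wrong by a fixed amount as $n$ grows, yet regret vanishes when $D/n\to0$. Case 3 shows that the smallness condition is needed. Case 2 shows that gap-proportional error ($\beta=2$), which is tolerable when $\theta=1$, leaves a permanent floor for every $\theta<1$. In the Sobolev example, the condition $\theta(\beta-1)\ge1$ reads $\zeta\le(\beta-2)\alpha$.

## 5 Algorithms

Write $\mathbb E_n$ for the sample mean. All minimizations may be carried out to within $\delta^2$.

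**Weighted bridge fitting.** For a weight $\omega(a,x)$, define
$$
\widehat L_\omega(h)=\sup_{f\in\mathcal F}\mathbb E_n\big[\omega\,\{2f\,(Y-h)-f^2\}\big].
$$
Its population version with unrestricted $f$ is $\mathbb E(\omega R_h^2)$, the weighted bridge loss of [1]. It is convex in $h$.

**Weight update.** Let $K(u)=\min\{1,2(1-|u|)_+\}$ and $t_s=4^{-s}$, and start from $\pi_0\equiv0$. Round $s=0,1,\dots$ uses
$$
\omega_s(a,x)=\frac{\lambda^{-1}+K\big((a-\pi_s(x))/(8t_s)\big)}{\hat p(a\mid x)} . \tag{2}
$$
Up to a constant factor, this is the local-plus-global weight of [1]. Any $\lambda\ge n$ is allowed. The function $\hat p$ may be any fixed function with values in $[1/C_0,C_0]$, including the constant $1$.

Let $\hat h_s$ minimize $\widehat L_{\omega_s}$ over $\mathcal H$. If $\|\pi_{\hat h_s}-\pi_s\|_\infty>2t_s$ or $t_{s+1}<1/n$, stop and set $S=s$. Otherwise set $\pi_{s+1}=\pi_{\hat h_s}$ and continue. There are at most $1+\log_4n$ fits.

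**Choice of round.** Let $\hat s$ be the smallest $s<S$ such that
$$
\widehat L_{\omega_j}(\hat h_s)\le C_1\delta^2\quad\text{for all } s\le j\le S, \tag{3}
$$
where $C_1$ is a sufficiently large constant depending only on $C_0$. Return $\hat\pi=\pi_{\hat h_{\hat s}}$. If no $s$ qualifies, return $\pi_S$. The choice uses only observed losses.

**Tolerance estimator.** Pointwise stability does not guarantee that one window radius suits every $x$. We therefore let each candidate discount errors far from its own policy. Put $b_h=b(|A-\pi_h(X)|)$ and
$$
\mathcal G=\{\operatorname{sign}(f)\,(|f|-b_h-b_{h'})_+:\ f\in\mathcal F,\ h,h'\in\mathcal H\}.
$$
Return $\pi_{\hat h}$, where $\hat h\in\mathcal H$ minimizes
$$
\widehat Q(h)=\sup_{g\in\mathcal G}\mathbb E_n\{2g(Y-h)-2|g|b_h-g^2\}.
$$

## 6 Evaluation Against Decision-Blind Solvers

**Model family.** Let $X$, $A$ and $Z$ be independent and uniform on $[0,1]^d$, $[-1,1]$ and $\{\pm1\}$. Put $\mu(a)=1$ for $|a|\le1/2$ and $\mu(a)=-1$ otherwise. Let $U,W\in\{\pm1\}$ satisfy
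$$
\mathbb E(U\mid V)=\mu(A)(1-\rho Z)/2,\qquad \mathbb E(W\mid U,V)=U/2, \tag{4}
$$
with $\rho=1/2$. With independent standard normal noise $\xi$, set
$$
Y(a)=\Phi(a-u_0-u^\top X)+U+\xi,\qquad \Phi(s)=-s^2+G(s).
$$
Individuals thus share one unknown curve, shifted by their covariates.

Fix $\beta\in(2,3]$. The family $\mathcal S$ consists of these models with $|u_0|\le1/4$, $\|u\|_1\le1/4$, $|G|,|G'|,|G''|\le L$, and $|G''(s)-G''(s')|\le L|s-s'|^{\beta-2}$.

**Baselines.** A *blind linear solver* fits $\hat m(a,x)=\sum_i\ell_i(a,x)Y_i$ and maximizes it over $a$. The coefficients may depend arbitrarily on $\mathcal D=\{(A_i,Z_i,W_i,X_i)\}_{i\le n}$. This includes the kernel solvers KPV and PMMR [8] followed by a linear projection step, with any kernels, penalties and weights chosen without the outcomes. A fitted curve is *single-peaked* if it strictly increases up to its maximizer and strictly decreases afterwards.

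**Theorem 3 (Separation).** Fix $d,\beta$ and a sufficiently small $L>0$. Constants below depend on $d,\beta,L$.

**(a)** Lagged reweighting over a fixed convex class of quadratic bridges satisfies
$$
\sup_{\mathcal S}\mathbb E\,\mathrm{Reg}\le C(\log n/n)^{2(\beta-1)/(2\beta+1)} .
$$

**(b)** Suppose that a blind linear solver has $\hat m(\cdot,X)$ single-peaked with probability at least $0.9$, over the sample and a new $X$, in every model of $\mathcal S$. Then
$$
\sup_{\mathcal S}\mathbb E\,\mathrm{Reg}\ge c\,n^{-2(\beta-1)/(2\beta+1+d)} .
$$

**(c)** With no shape condition, a blind linear solver that maximizes over a fixed grid of $M\le n$ doses satisfies
$$
\sup_{\mathcal S}\mathbb E\,\mathrm{Reg}\ge c\min\big\{(Mn)^{-2(\beta-1)/(2\beta+1+d)},\ (M\log n)^{-(\beta-1)/\beta}\big\}.
$$

For $\beta=3$, the exponents in (a) and (b) are $4/7$ and $4/(7+d)$. A grid of $\sqrt n$ doses already has discretization regret $O(1/n)$. For all grids up to that size, (c) is polynomially worse than (a) once $d\ge4$.

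## 7 Conclusion

Decision-aware reweighting can learn the optimal dose from a bridge model that is wrong at every other dose. It does so at the minimax rate, and on a smooth family it removes the covariate dimension from the exponent. Its limit is set by how fast model error vanishes at the optimum, relative to the ill-posedness there.

The results have limitations. The map from bridges to policies is taken as given. The lagged scheme is analyzed under uniform stability, and the tolerance estimator need not be a convex program. Theorem 2 is a worst case over classes and uses a rough law of $Z$ given $X$, so smoothness of that law might permit better rates. The lower bounds in Theorem 3 concern solvers that are linear in the outcomes.

## Appendix A. Proofs

### A.1 Preliminaries

The ratio $b(t)/t$ is nondecreasing, so $B(r)=\varepsilon_n$ for $r\le\tau_n$. If $\tau_n<1$, continuity gives $b(\tau_n)/\tau_n=\varepsilon_n$, and so $B(r)=b(r)/r$ for $r\ge\tau_n$. Since $b(t)\le C_0t$ on $[0,1]$, we have $\tau_n\ge(C_0^2n)^{-1/3}$.

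The modulus $\Omega$ is subadditive, and $\Omega(k\varepsilon)\le k\Omega(\varepsilon)$ for $k\ge1$. The radius $r_n(\kappa)$ is nondecreasing in $\kappa$. For $\kappa\ge1$,
$$
r_n(\kappa)\ge\min\{1,\kappa\Omega(\varepsilon_n)\}\ge n^{-1/2}. \tag{5}
$$
Regret never exceeds $4C_0$. In proving Theorem 1 we may therefore discard events of probability $C/n$. We may also assume that $n$ is large enough that $\tau_n\ge16/n$.

### A.2 Proof of Proposition 1

Fix $x$, and write $\pi=\pi_h(x)$ and $a^\star=a^\star(x)$. Optimality gives $m_h'(\pi)(\pi-a^\star)\ge0$ and $m_{h^\dagger}'(a^\star)(\pi-a^\star)\le0$. With strong concavity,
$$
(\pi-a^\star)^2\le\{m_h'(a^\star)-m_h'(\pi)\}(\pi-a^\star)\le\{m_h'(a^\star)-m_{h^\dagger}'(a^\star)\}(\pi-a^\star).
$$
This proves the first inequality.

Let $I\subset[-1,1]$ be an interval of length $t\bar t$ with endpoint $a^\star$. By Riesz representation and rescaling, there is a polynomial $\psi$ with $\int_I\psi^2\le C|I|^{-3}$ such that $P'(a^\star)=\int_I\psi P$ whenever $\deg P\le p$. Applying this to $h-h^\dagger$ and using Cauchy–Schwarz,
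$$
N_x(g_{h,x})\le\int_I|\psi(a)|\,N_x\{(h-h^\dagger)(a,\cdot,x)\}\,da\le Ct^{-3/2}\big(C_0\,t\,\|T(h-h^\dagger)\|_{t,x}^2\big)^{1/2}. \qquad\square
$$

### A.3 A deviation bound for adaptive weights

Write $\|f\|_\omega^2=\mathbb E(\omega f^2)$. Let $\mathcal W$ contain all weights of the form (2) with center in $\{\pi_h\}\cup\{0\}$ and $t_s\ge1/n$.

**Lemma 1.** With probability at least $1-C/n$, for all $\omega\in\mathcal W$ and $h\in\mathcal H$,
$$
\widehat L_\omega(h)\le2\|R_h\|_\omega^2+C\delta^2, \tag{6}
$$
$$
\|T(h-h^\dagger)\|_\omega^2\le4\widehat L_\omega(h)+16\|R_{h^\dagger}\|_\omega^2+C\delta^2. \tag{7}
$$

*Proof.* We use Bernstein's inequality [18, Theorem 2.10]. If $\mathbb E|\Xi|^k\le\tfrac12k!\,\sigma^2\gamma^{k-2}$ for all integers $k\ge2$, then
$$
|(\mathbb E_n-\mathbb E)\Xi|\le\sqrt{2\sigma^2y/n}+\gamma y/n
$$
with probability at least $1-2\exp(-y)$.

Take $\Xi=\omega\{2f(Y-h)-f^2\}$. Since $|\Xi|\le C\omega|f|(1+|Y|)$, Assumption 1 allows $\sigma^2=C\|f\|_\omega^2$ and $\gamma=C$. With $y=5D$ we get
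$$
|(\mathbb E_n-\mathbb E)\Xi|\le\tfrac12\|f\|_\omega^2+C\delta^2. \tag{8}
$$
There are at most $2\exp(4D)$ choices of the scale and of net points for the center, $h$ and $f$. So (8) holds for all of them with probability at least $1-4/n$.

Moving to the nearest net points changes $\Xi$ by at most $Cn^{-2}(1+|Y|)$, and $\|f\|_\omega^2$ by at most $Cn^{-2}$. By Markov's inequality, $\mathbb E_n|Y|\le n$ with probability at least $1-C/n$. Hence (8) extends to all $\omega,h,f$.

Now $\mathbb E_n\Xi\le\mathbb E\{\omega(2fR_h-f^2/2)\}+C\delta^2$, and maximizing pointwise in $f$ gives (6). For (7), choose $f=T(h^\dagger-h)=R_h-R_{h^\dagger}$. Then
$$
\widehat L_\omega(h)\ge\tfrac12\|f\|_\omega^2+2\,\mathbb E(\omega fR_{h^\dagger})-C\delta^2\ge\tfrac14\|f\|_\omega^2-4\|R_{h^\dagger}\|_\omega^2-C\delta^2. \qquad\square
$$

### A.4 Proof of Theorem 1(a)

Work on the event of Lemma 1. Let $s_n$ be the first index with $t_{s_n}\le\tau_n$. Then $t_{s_n}>\tau_n/4$ and $t_{s_n+1}\ge1/n$.

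**The weights decrease.** Suppose that round $s+1$ is reached, so that $\|\pi_{s+1}-\pi_s\|_\infty\le2t_s$. Wherever its kernel is positive, $|a-\pi_s(x)|\le8t_{s+1}+2t_s=4t_s$. The kernel of round $s$ equals $1$ there. Thus $\omega_{s+1}\le\omega_s$.

**Centered rounds.** Call round $s$ *centered* if it is reached and $\|\pi_s-a^\star\|_\infty\le t_s$. Its kernel then equals $1$ on $\{|A-a^\star(X)|\le t_s\}$ and vanishes outside $\{|A-a^\star(X)|\le9t_s\}$. Assumption 2, the doubling condition on $b$, and $\lambda\ge n$ give
$$
\|R_{h^\dagger}\|_{\omega_s}^2\le C\{t_sb(t_s)^2+\delta^2\},\qquad t_s\|f\|_{t_s}^2\le C_0\|f\|_{\omega_s}^2\ \text{ for all } f. \tag{9}
$$

**Choice of $C_1$.** If round $s_n$ is centered, the first bound in (9) is at most $C\delta^2$ there. Apply (6) to $h^\dagger$, and then (7) to the minimizer $\hat h_{s_n}$. This gives $\|R_{\hat h_{s_n}}\|_{\omega_{s_n}}^2\le C\delta^2$. Since the weights decrease, (6) yields
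$$
\widehat L_{\omega_j}(\hat h_{s_n})\le C_1\delta^2\quad\text{for all } s_n\le j\le S, \tag{10}
$$
for a constant $C_1$ depending only on $C_0$. We use this constant in (3).

**One round.** Call $h$ *acceptable* in round $s$ if
$$
\widehat L_{\omega_s}(h)\le\max\{\widehat L_{\omega_s}(h^\dagger)+\delta^2,\ C_1\delta^2\}.
$$
The minimizer $\hat h_s$ is acceptable. For $s\le s_n$ we have $t_sb(t_s)^2+\delta^2\le65\,t_s^3B(t_s)^2$. In a centered round $s\le s_n$, (6), (7) and (9) therefore give $\|T(h-h^\dagger)\|_{t_s}/t_s\le CB(t_s)$ for every acceptable $h$. By uniform stability,
$$
\|\pi_h-a^\star\|_\infty\le C_2\,\Omega(B(t_s)) \tag{11}
$$
for some $C_2\ge1$.

**Induction.** Put $r=r_n(4C_2)$. Let $s^\circ$ be the first index for which $t_{s^\circ}\le r$ or $s^\circ=s_n+1$. For $s<s^\circ$, definition (1) gives $C_2\Omega(B(t_s))<t_{s+1}$.

Round $0$ is centered. If a round $s<s^\circ$ is centered, (11) puts $\pi_{\hat h_s}$ within $t_{s+1}$ of $a^\star$, and hence within $2t_s$ of $\pi_s$. The algorithm continues, and round $s+1$ is centered. Thus rounds $0,\dots,s^\circ$ are all centered.

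**The output.** Suppose first that $s^\circ=s_n+1$. By (10), $\hat s$ exists and $\hat s\le s_n$. The selected bridge is then acceptable in round $s_n$, so (11) gives $\|\hat\pi-a^\star\|_\infty\le C_2\Omega(\varepsilon_n)$. Here $r<t_0=1$, so this is at most $r$ by (5).

Otherwise $t_{s^\circ}\le r$. If $\hat s$ exists and $\hat s<s^\circ$, the selected bridge is acceptable in round $s^\circ-1$, and its policy error is below $t_{s^\circ}$. In all remaining cases, $\hat\pi=\pi_j$ for some $j\ge s^\circ$. The stopping rule then gives
$$
\|\hat\pi-a^\star\|_\infty\le t_{s^\circ}+\sum_{s\ge s^\circ}2t_s\le4r .
$$
In every case, $\mathrm{Reg}(\hat\pi)\le16C_0r^2$. $\square$

### A.5 Proof of Theorem 1(b)

Convexity and doubling make $b$ Lipschitz on $[0,2]$ with constant at most $C_0^3$. The proof of (8) therefore applies to $\Xi=2g(Y-h)-2|g|b_h-g^2$, using a net of size at most $\exp(4D)$. With probability at least $1-C/n$,
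$$
|(\mathbb E_n-\mathbb E)\Xi|\le\tfrac12\mathbb Eg^2+C\delta^2\quad\text{for all } g\in\mathcal G,\ h\in\mathcal H.
$$
Let $\Delta=(|R_{h^\dagger}|-b_{h^\dagger})_+$. Since $\pi_{h^\dagger}=a^\star$, Assumption 2 gives $\mathbb E\Delta^2\le\delta^2$. Hence
$$
\widehat Q(h^\dagger)\le\sup_g\mathbb E(2|g|\Delta-g^2/2)+C\delta^2\le C\delta^2 .
$$
Now take $f=T(h^\dagger-\hat h)$ and $g=\operatorname{sign}(f)(|f|-b_{\hat h}-b_{h^\dagger})_+$. Since $R_{\hat h}=f+R_{h^\dagger}$, we have $gR_{\hat h}-|g|b_{\hat h}\ge g^2-|g|\Delta$. Therefore
$$
\widehat Q(\hat h)\ge\mathbb E(g^2/2-2|g|\Delta)-C\delta^2\ge\tfrac14\mathbb Eg^2-C\delta^2 .
$$
Comparing the two displays shows that $u(x)=\delta^{-1}\{\mathbb E(g^2\mid X=x)\}^{1/2}$ satisfies $\mathbb Eu(X)^2\le C$.

Fix $x$ with $\eta:=|\hat\pi(x)-a^\star(x)|/2>0$, and put $t=\max\{\eta,\tau_n\}\le1$. On $\{|A-a^\star(x)|\le t\}$ we have $|f|\le|g|+2b(3t)$. It follows that
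$$
\|f\|_{t,x}/t\le CB(\eta)+u(x)\varepsilon_n .
$$
Pointwise stability and concavity give, for some $C_3\ge1$,
$$
2\eta\le C_3\,\Omega(B(\eta))+\{1+u(x)\}\,\Omega(\varepsilon_n).
$$
Let $r=r_n(C_3)$. If $\eta>r$, the first term is less than $\eta$. In that case $r<1$, so (5) also gives $\Omega(\varepsilon_n)\le r$. Hence $\eta\le\{1+u(x)\}r$ for every $x$. Squaring and integrating proves the claim. $\square$

### A.6 Proof of Theorem 2

We construct models with different optimal doses. Their bridge errors, combined with a rough law of $Z$, cancel the observable difference between them.

**Parameters.** Let $c_1=C_0^{-3}/32$. Choose $r\in[r_n(c_1)/2,1]$ with $r\le c_1\Omega(B(r))$. Put
$$
\eta=r/8,\qquad \varepsilon=\min\{2\eta,\ c_1B(r)\},\qquad \Lambda=128,\qquad \rho=\frac{4\varepsilon}{\Lambda\eta}\in(0,\tfrac1{16}].
$$
We have $\Omega(2\eta)\ge2\eta$ and $\Omega(c_1B(r))\ge c_1\Omega(B(r))\ge r$. Hence
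$$
\Omega(\varepsilon)\ge2\eta. \tag{12}
$$
Let $\tau=\tau_n$ if $r\le\tau_n$, and $\tau=0$ otherwise.

Let $m=\lfloor D/2\rfloor\ge32$. By the Varshamov–Gilbert bound [19, Lemma 2.9], there is a set $\mathcal C\subset\{\pm1\}^m$ of at least $2^{m/8}$ words with pairwise Hamming distance at least $m/8$. View each $v\in\mathcal C$ as a step function on $m$ equal cells of $[0,1]$. Let $\sigma$ be any sign function that is constant on each of $4mn^2$ equal cells. The models are indexed by $(v,\sigma)$.

**Design and classes.** Let $X$ be uniform on $[0,1]$, and let $Z\in\{\pm1\}$ have $\mathbb E(Z\mid X)=\sigma(X)/2$. Let $A$ be uniform on $[-1,1]$ and independent of $(Z,X)$. Draw $U,W$ by (4), with the present $\rho$. Then $\mathbb E(W\mid V)=\mu(A)(1-\rho Z)/4$ and $\mathbb E(W\mid X)=0$. So $T$, $p(a\mid x)$ and the law of $W$ given $X$ do not depend on the model.

Let $\mathcal H=\{h_v:v\in\mathcal C\}$, where
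$$
h_v(a,w,x)=\Lambda\big[-a^2+2\eta v(x)a\{1-4\mu(a)w\}\big].
$$
Direct calculation gives
$$
m_{h_v}=\Lambda(-a^2+2\eta va),\qquad \pi_{h_v}=\eta v,\qquad Th_v=-\Lambda a^2+8\varepsilon vaz .
$$
Put $\mathcal F=\{T(h_v-h_{v'})\}$. All three classes have at most $3^m\le\exp(D)$ elements, and they are bounded by $C_0$.

**Outcomes.** Define
$$
q_v(a,x)=32\varepsilon|a|\,\mathbf 1\{v(x)a<-\tau\},\qquad h_0=h_v+\sigma q_v .
$$
We now realize $h_0$ as the bridge of a proximal model. With $u_z=\mu(a)(1-\rho z)/2$, Bayes' rule gives
$$
\bar u_z:=\mathbb E(U\mid A=a,Z=z,W=w,X)=\frac{u_z+w/2}{1+u_zw/2}.
$$
The derivative in $u_z$ is at least $1/3$, so $|\bar u_1-\bar u_{-1}|\ge\rho/3$. Define
$$
y(a,u,w,x)=-\Lambda a^2+\sigma q_v+8\varepsilon va\,\frac{2u-\bar u_1-\bar u_{-1}}{\bar u_1-\bar u_{-1}} .
$$
Then $|y|\le\Lambda+8+96\varepsilon/\rho\le5\Lambda$. Using independent randomization, let $Y(a)\in\{\pm10\Lambda\}$ have conditional mean $y(a,U,W,X)$, and set $Y=Y(A)$.

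The proximal independence conditions and positivity hold by construction. Completeness holds because the binary pairs $(U,Z)$ and $(Z,W)$ are each dependent given $(A,X)$. The fraction in $y$ has conditional mean $Z$ given $(V,W)$. Therefore
$$
\mathbb E(Y\mid V,W)=Th_0. \tag{13}
$$
So $h_0$ is a bridge, and $m_0=m_{h_v}+\sigma q_v$.

**Assumptions 1 and 2.** On the support of $q_v$, put $t=|a-\eta v(x)|=|a|+\eta$. There $q_v\le64\eta|a|\le16t^2$. Thus $a^\star=\eta v$, and
$$
112(a-a^\star)^2\le m_0(a^\star,x)-m_0(a,x)\le144(a-a^\star)^2. \tag{14}
$$
Together with $|Y|=1280$ and $C_0\ge2000$, this completes the check of Assumption 1.

Take $h^\dagger=h_v$, so that $|R_{h^\dagger}|=q_v$. If $r>\tau_n$, then $b(t)/t\ge b(\eta)/\eta\ge C_0^{-3}B(r)$ on the support. If $r\le\tau_n$ and the support is nonempty, then $\tau_n<1$ and $t>\tau_n$, so $b(t)/t\ge\varepsilon_n=B(r)$. In both cases $q_v\le32c_1B(r)t\le b(t)$, which gives Assumption 2.

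**Assumption 3.** Where $v'(x)\ne v(x)$, we have $|T(h_{v'}-h_v)|=16\varepsilon|a|$. Every window of radius $t\le1$ contains an interval of length $t$ inside $[-1,1]$, on which $\int a^2\,da\ge t^3/12$. Hence
$$
\|T(h_{v'}-h_v)\|_{t,x}^2\ge\tfrac{32}{3}\varepsilon^2t^2 .
$$
For $v'\ne v$, these $x$ have probability at least $1/8$, so also $\|T(h_{v'}-h_v)\|_t\ge\varepsilon t$. The two policies differ by $2\eta$ at these $x$ and agree elsewhere. Both versions of stability follow from (12).

**Indistinguishability.** Draw the signs of $\sigma$ independently and uniformly. Let $\bar P_v$ be the resulting law of one observation. With probability at least $3/4$, the $X_i$ fall in distinct cells of $\sigma$. Given any such $X_1,\dots,X_n$, the sample has the same law as under $\bar P_v^{\otimes n}$. Its mixture law is therefore within total variation $1/4$ of $\bar P_v^{\otimes n}$.

Under $\bar P_v$, the law of $(V,W)$ does not depend on $v$, and $\sigma(X)$ has conditional mean $Z/2$ given $(V,W)$. By (13), the conditional mean of $Y$ is
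$$
-\Lambda a^2+8\varepsilon vaz+q_vz/2 .
$$
For $|a|>\tau$ this equals $-\Lambda a^2+8\varepsilon|a|z$, whatever $v$ is. For $|a|\le\tau$, changing $v$ changes it by at most $16\varepsilon|a|$. Its absolute value is at most $2\Lambda$, while $Y=\pm10\Lambda$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives
$$
\mathrm{KL}(\bar P_v^{\otimes n}\,\|\,\bar P_{v'}^{\otimes n})\le n\varepsilon^2\tau^3\le c_1^2D\le\tfrac14\log|\mathcal C| .
$$

By Fano's inequality, any decoder of a uniformly drawn $v$ errs under the laws $\bar P_v^{\otimes n}$ with probability at least
$$
1-\frac{\tfrac14\log|\mathcal C|+\log2}{\log|\mathcal C|}\ge\frac12 .
$$
Under the mixtures it therefore errs with probability at least $1/4$.

Given $\hat\pi$, decode by the nearest policy $\eta v$ in $L_2[0,1]$. An error implies $\|\hat\pi-\eta v\|_2^2\ge\eta^2/8$. By (14), the average regret is at least $112\eta^2/32\ge c\,r_n(c_1)^2$. $\square$

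### A.7 Proof of Corollary 1

Here $\tau_n=(\delta/L)^{2/(2\beta+1)}$ and $\varepsilon_n=L\tau_n^{\beta-1}$, so $\Omega(\varepsilon_n)^2=\mathcal E_n$. The inequality in (1) holds exactly when
$$
r\le\kappa\sqrt{\mathcal E_n}\qquad\text{or}\qquad r^{1-\theta(\beta-1)}\le\kappa\chi L^\theta .
$$
In case 1 the second alternative has no solution in $(0,1]$. In case 2 it reads $r\le(\kappa\chi L^\theta)^{1/\{1-\theta(\beta-1)\}}$. In case 3 it holds at $r=1$. Theorems 1 and 2 now give the result. $\square$

### A.8 Proof of Theorem 3

Take $L\le1/2$. Then $-3\le\Phi''\le-1$, and the maximizer $s^\star$ of $\Phi$ satisfies $|s^\star|\le L/2$. The optimal dose $a^\star(x)=u_0+s^\star+u^\top x$ is interior, and the bridge is $h_0=m_0+2w$.

**Part (a).** Let $\mathcal H$ consist of the functions $P(a,x)+\gamma w$, where $P$ is a quadratic polynomial with $\partial_a^2P\le-1$ and all coefficients, including $\gamma$, lie in $[-4,4]$. Put $\mathcal F=T(\mathcal H-\mathcal H)$. The policies are clipped affine functions that depend on the coefficients in a Lipschitz way. Assumption 1 holds with $D=C\log n$ and with $C_0$ independent of $L$.

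Assumption 2 holds with $b(t)=Lt^\beta$ and
$$
h^\dagger=\Phi(s^\star)+\tfrac12\Phi''(s^\star)(a-a^\star(x))^2+2w .
$$
For $g(w)=\alpha+\gamma w$,
$$
\mathbb E\big[\{\mathbb E(g(W)\mid V)\}^2\mid A=a,X\big]=\{\alpha+\gamma\mu(a)/4\}^2+\gamma^2/64\ge\alpha^2/5 .
$$
So Proposition 1 applies with $N_x(g)=|\mathbb Eg(W)|/\sqrt5$. The function $x\mapsto\mathbb Eg_{h,x}(W)$ is affine, so its supremum on $[0,1]^d$ is at most $C$ times its $L_2$ norm. Uniform stability follows with $\Omega(\varepsilon)=C\varepsilon$, where $C$ does not depend on $L$. For small $L$, Theorem 1(a) and the calculation in A.7 give the claim once $\delta\le L$. The finitely many remaining values of $n$ are absorbed in the constant.

**A hard family.** For an integer $J\ge1$, let
$$
\mathcal I=\{(j,k)\in\mathbb Z\times\mathbb Z^d:\ J<j\le2J,\ \ 0\le k_l\le J/(4d)\ \text{for all } l\},\qquad N=|\mathcal I|\asymp J^{d+1}.
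$$
Put $\nu=\tfrac12L(4\pi J)^{-\beta}$ and $\eta=J\nu$. The models with $u=k/j$, $|u_0|\le1/4$ and $G(s)=\pm\nu\sin(2\pi js)$ belong to $\mathcal S$.

Since $|\Phi'(0)|=2\pi j\nu$ and $\Phi''\ge-3$, we have $\pm s^\star\ge2\eta$. Write $a_0=u_0+u^\top x$. Call the decision at $x$ *wrong* unless $\pm\{\hat\pi(x)-a_0\}>\eta$. A wrong decision costs at least $\eta^2/2$.

**A few linear statistics cannot detect the sign.** Condition on $\mathcal D$ and $U_1,\dots,U_n$. Under the two signs, the outcome vector $\mathbf Y$ has law $\mathcal N(y_0\pm z,I_n)$, where $y_0$ is common and
$$
z_i=\nu\sin\{2\pi(jA_i-k^\top X_i)-2\pi ju_0\}.
$$
Let $\varphi(a,x)\in\mathbb C^N$ have coordinates $\varphi_{jk}=\exp\{2\pi\mathrm i(ja-k^\top x)\}$. These are orthonormal under the law of $(A,X)$. So $\Gamma=\sum_i\varphi(A_i,X_i)\varphi(A_i,X_i)^*$ has mean $nI_N$, and each summand has norm $N$.

The matrix Chernoff bound [20, Theorem 5.1.1] states that a sum $\Gamma$ of independent positive semidefinite $N\times N$ matrices, each of norm at most $\gamma$, satisfies $\mathbb E\|\Gamma\|\le(e-1)\|\mathbb E\Gamma\|+\gamma\log N$. Here this gives $\mathbb E\|\Gamma\|\le2n+N\log N$.

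For every real unit vector $\ell$,
$$
\frac1N\sum_{(j,k)\in\mathcal I}\sup_{u_0}\langle\ell,z\rangle^2\le\frac{\nu^2}{N}\sum_{(j,k)\in\mathcal I}\Big|\sum_i\ell_i\varphi_{jk}(A_i,X_i)\Big|^2\le\frac{\nu^2\|\Gamma\|}{N}.
$$
Let $\Pi$ be an orthogonal projection of rank at most $M$, which may depend on $\mathcal D$ but not on $(j,k)$ or the sign. The two conditional laws of $\Pi\mathbf Y$ are within total variation $\|\Pi z\|$. Sum the last display over an orthonormal basis of the range of $\Pi$. Averaged over $(j,k)$ and the design, the total variation is then at most
$$
\nu\sqrt{M(2n/N+\log N)}.
$$
This holds even if $u_0$ depends on $(j,k)$. The bound is at most $1/5$ for
$$
J=\Big\lceil C\max\big\{(Mn)^{1/(2\beta+1+d)},\ (M\log n)^{1/(2\beta)}\big\}\Big\rceil
$$
with $C$ large. Thus, for uniformly drawn $(j,k)$ and sign, any test of the sign based on $(\mathcal D,\Pi\mathbf Y)$ errs with probability at least $2/5$. This remains true if the test is told $(j,k,u_0)$.

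**Part (c).** Set $u_0=0$. For each $x$, the decision is a function of $\mathcal D$ and of $M$ linear statistics whose coefficients do not depend on $(j,k)$. The sign of $\hat\pi(x)-a_0$ is therefore a test of the above kind, and the decision is wrong with probability at least $2/5$. The average regret is at least $\eta^2/5\asymp J^{-2(\beta-1)}$, which is the stated bound.

**Part (b).** Take $M=1$, so that $J\asymp n^{1/(2\beta+1+d)}$. Draw $u_0$ uniformly from $[-1/4,1/4]$, and fix $x$. Since $u^\top x\in[0,1/4]$, the event $\{a_0\in[0,1/4]\}$ has probability $1/2$ for every $(j,k)$. Conditionally on this event, $a_0$ is uniform and independent of $(j,k)$ and the sign.

Given $a_0$, the contrast
$$
\hat m(a_0+\eta,x)-\hat m(a_0-\eta,x)
$$
is one linear statistic whose coefficients do not depend on $(j,k)$. Overall, it fails to have the true sign with probability at least $\tfrac12\cdot\tfrac25=\tfrac15$.

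If the fit is single-peaked and the decision is not wrong, the contrast has the true sign. After averaging over $x$, the decision is therefore wrong with probability at least $1/5-1/10$. The average regret is at least $\eta^2/20\asymp n^{-2(\beta-1)/(2\beta+1+d)}$. $\square$
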